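# Empty Dormitories: Limits of Direct-Envy Stability under Resource-Regional Caps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much instability a direct-envy stable matching may be forced to have when colleges share dormitory rooms and students can be admitted without one. For every $Q$, we construct a market with one dormitory of $Q$ rooms and $7Q-2$ students in which every direct-envy stable matching leaves all rooms empty. In each such matching, $Q$ students have justified envy at $Q$ different colleges, and granting their claims would fill the dormitory. Another feasible matching fills it and has exactly one blocking contract.

These markets are *locked*: any feasible, individually rational matching that assigns a room is blocked by a contract that needs no room. We show that every locked market with one resource of $Q$ units, $n$ students and $m$ colleges has a direct-envy stable matching with at most $nm/Q$ blocking contracts, and that this is tight up to a constant factor. Finally, for one resource, or several with disjoint regions, any configuration of blocking contracts found in some direct-envy stable matching also appears in the unique direct-envy stable matching of a larger market. Hence no such configuration can be forbidden without losing existence.

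## 1 Introduction

This paper examines how far direct-envy stability can be strengthened in college admissions with resource-regional caps (RRC). In this model, due to Garrido-Lucero, Sokolov, Loiseau and Mauras (2025), a student is admitted either with a unit of a shared resource, such as a room, or with the *empty resource*, which is never scarce.

Stable matchings may not exist under RRC. Garrido-Lucero et al. show that *direct-envy stable* matchings always do, and recommend a direct-envy stable mechanism because it leaves few blocking contracts in simulations. Their Propositions 2–4 use markets with at most three students to show that some waste or indirect envy can be unavoidable. They ask whether direct-envy stability can be strengthened, and suggest classifying blocking contracts more finely. Their example separates the envious student who already holds the resource she needs from the one who asks the college for it.

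The second kind of envy looks removable, since the room in question is standing empty. Under the regional caps of Kamada and Kojima (2015), where regions are disjoint and every student needs a unit, it never arises in a direct-envy stable matching. One could therefore hope that, under RRC, some direct-envy stable matching either nearly fills the dormitory or leaves few claims on it.

We prove three results.

1. **Both hopes can fail at once, by a linear margin** (Proposition 1). With a single resource, every direct-envy stable matching may leave all $\Omega(n)$ rooms empty while $\Omega(n)$ students have simultaneously satisfiable claims on them. The same market has a matching with one blocking contract.

2. **The construction has the optimal order among locked one-resource markets** (Proposition 2). With $Q$ units, such a market has $Q$ direct-envy stable matchings whose sets of blocking contracts are pairwise disjoint.

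3. **Forbidding configurations of blocking contracts destroys existence** (Proposition 3). This holds for every configuration that direct-envy stability allows, provided its blocking contracts use one resource, or resources with disjoint regions.

Section 2 recalls the model and Section 3 the stability notions. Section 4 studies locked markets, Section 5 studies forbidden configurations, and Section 6 concludes. Proofs are in Appendix A, and Appendix B discusses related work.

## 2 Model

A market has finite sets of **students** $\mathcal S$, **colleges** $\mathcal C$ and non-empty **resources** $\mathcal R$. We write $r_0$ for the empty resource and $\mathcal R_0=\mathcal R\cup\{r_0\}$. A **contract** is a triple in $\mathcal S\times\mathcal C\times\mathcal R_0$.

College $c$ has $q_c\ge1$ seats and a strict priority order $\succ_c$ over students. Resource $r\in\mathcal R$ has $q_r\ge1$ units, which can be used only in its **region** $C_r\subseteq\mathcal C$. The empty resource is available everywhere without limit.

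Student $s$ has a strict order $\succ_s$ over college–resource pairs and the outside option $\emptyset$. She **lists** the pairs she prefers to $\emptyset$. As in Garrido-Lucero et al. (2025), a student who lists $(c,r)$ with $r\ne r_0$ prefers it to $(c,r_0)$. All markets constructed below satisfy this assumption.

## 3 Matching and Stability

A **matching** $\mu$ gives each student $s$ at most one pair $\mu_s$. Throughout, matchings are **feasible** (quotas and regions are respected) and **individually rational** (only listed pairs are assigned).

A resource is **exhausted** if all its units are assigned, and an unassigned unit is **idle**. The empty resource is never exhausted. Student $s$ **demands** $(c,r)$ if $r$ is available at $c$ and $(c,r)\succ_s\mu_s$. The **first demander** of $(c,r)$ is the demander ranked highest by $c$.

**Definition 1.** Suppose that $s$ demands $(c,r)$.

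- The contract $(s,c,r)$ **waste-blocks** $\mu$ if moving $s$ to $(c,r)$ is feasible.
- It **envy-blocks** $\mu$ through $(s',c,r')\in\mu$ if $s\succ_c s'$ and the move is feasible once $s'$ is removed. The envy is **direct** if $r\in\{r',r_0\}$.

A contract **blocks** $\mu$ if it does either. A matching without direct envy is **direct-envy-free**.

**Definition 2.** A waste-blocking contract $(s,c,r)$ is **dominated** if some contract $(s',c,r')$ neither waste-blocks nor direct-envy-blocks $\mu$, but direct-envy-blocks the matching obtained by moving $s$ to $(c,r)$. A matching is **direct-envy stable** if it is direct-envy-free and all its waste-blocking contracts are dominated.

Envy that is not direct is **indirect**. If a student with indirect envy does not already hold the resource she asks for, she must take an idle unit. We call this **idle-unit envy**. It is how we read the second type proposed by Garrido-Lucero et al., since envy that asks for $r_0$ is direct by definition.

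The next lemma essentially restates their cutoff characterization and existence result. We prove it for completeness.

**Lemma 1.**

(a) *A direct-envy-free matching is direct-envy stable if and only if no first demander of a pair can feasibly move to that pair.*

(b) *In a direct-envy stable matching, if $(c,r)$ is demanded, then $c$ is full or $r$ is exhausted. No contract with $r_0$ blocks the matching.*

(c) *Every market has a direct-envy stable matching.*

## 4 Locked Markets

**Definition 3.** A market is **locked** if every matching that assigns a unit of a non-empty resource is blocked by a contract with $r_0$.

By Lemma 1(b), the direct-envy stable matchings of a locked market assign no units.

**Example 1.** There are three colleges $y,e,z$ with one seat each, and one unit of a resource $r$ available at all of them. Preferences and priorities are

$$
\begin{array}{ll}
\succ_{s_1}:(e,r_0),(z,r),(y,r_0),\emptyset\qquad & \succ_y: s_1,s_3,s_2\\
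\succ_{s_2}:(y,r_0),(e,r_0),\emptyset & \succ_e: s_2,s_1,s_3\\
\succ_{s_3}:(y,r),\emptyset & \succ_z: s_1,s_2,s_3.
\end{array}
$$

Consider a matching that no contract with $r_0$ blocks. If $s_3$ has the room, then $s_1$ must be at $e$, and $(s_2,e,r_0)$ blocks. If $s_1$ has the room, then $s_2$ must be at $y$, and $(s_1,e,r_0)$ blocks. So the market is locked.

In a direct-envy stable matching, $z$ is therefore vacant, so $s_1$ cannot demand $(z,r)$. The only such matching is $\{(s_1,e,r_0),(s_2,y,r_0)\}$, and in it $s_3$ has idle-unit envy.

Here $s_1$ and $s_3$ can receive rooms only together. We next force more than $Q$ students to receive rooms together, and then reuse the same students to lock out many claims.

### 4.1 Impossibility Results

**Proposition 1.** *Fix any non-empty resources $\mathcal R$ and their quotas, with $Q\ge1$ units in total. For all integers $t,d\ge1$ there is a market with $(2d-1)(2Q+5t-2)$ students and $(2d-1)(2Q+4t-2)+1$ colleges of quota one, all resources being available everywhere, such that:*

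(i) *the market is locked;*

(ii) *for every direct-envy stable matching there are disjoint sets of students $S_1,\dots,S_t$ and disjoint sets of colleges $Y_1,\dots,Y_t$, all of size $d$, such that every contract in $\bigcup_p S_p\times Y_p\times\mathcal R$ blocks it by idle-unit envy;*

(iii) *some matching assigns all $Q$ units and has exactly one blocking contract.*

Taking one resource, $t=Q$ and $d=1$ gives the main example.

**Corollary 1.** *For every $Q\ge1$ there is a market with $7Q-2$ students and one resource of $Q$ units in which every direct-envy stable matching assigns no unit and is envy-blocked by $Q$ contracts with distinct students and distinct colleges. Another matching assigns every unit and has one blocking contract.*

The $Q$ claims can be granted together, each college replacing its current student, and this uses every room. Their number is within a factor of seven of the trivial maximum $|\mathcal S|$. The corollary applies to every direct-envy stable mechanism, whatever its random choices or running time.

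Taking $t=1$ shows that every finite pattern of idle-unit envy is unavoidable, because every such pattern fits inside $S_1\times Y_1\times\mathcal R$ for suitable $d$ and $\mathcal R$. The quotas are arbitrary. Thus existence fails even if we object to idle-unit envy only when many students, colleges, resources and idle units are involved.

### 4.2 The Construction

Put $L=Q+2t+1$. The market has one college $z$ and $2d-1$ identical **layers**. We omit the layer index when it is not needed. Each layer contains:

- colleges $y_1,\dots,y_{L-2}$ and $e_3,\dots,e_L$;
- one **traveller** for each of these colleges, initially seated there;
- $t$ further students, the **outsiders**.

**Swaps and stays.** We define preferences from an imaginary schedule of $t$ rounds, run in each layer. In round $p$, for every $1\le j\le L-2p$, the students at $y_j$ and $e_{j+2p}$ exchange seats. This is the **swap** $(p,j)$, and the student leaving $y_j$ is its **mover**.

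We also add an **end node** $(p,L-2p+1)$ to round $p$, whose mover is the $p$-th outsider. Swaps and end nodes are called **nodes**. A **stay** is a pair $(s,c)$ such that traveller $s$ sits at $c$ at some point of the schedule.

**Links.** There are two kinds of directed links.

- A link goes from $z$ to every swap $(p,1)$ and every swap $(p,2)$. Its college is $z$.
- For $3\le j\le L-2p+1$, a link goes from the swap $(p,j-1)$ of each layer to the node $(p,j)$ of each layer. Its college is $y_{j-1}$, in the layer where the link starts.

The student of a link is the mover of the node that it enters.

**Preferences.** A traveller lists the colleges of her stays with $r_0$, and prefers later stays. If she is the mover of a swap $v$, she also lists the colleges of the links entering $v$, each with every resource in $\mathcal R$. She ranks these pairs, in any order, between the stay that $v$ ends and the stay that $v$ begins.

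An outsider lists the colleges of the links entering her end node, each with every resource in $\mathcal R$, in any order.

**Priorities.** A college in a layer ranks the students who stay there in chronological order, earliest first. For a swap $u=(p,j)$, college $y_j$ inserts the students of the links leaving $u$ between the student who leaves it and the student who enters it at $u$. It orders the inserted students by layer, starting with layer 1. All other students come last. The priority order of $z$ is arbitrary.

These orders are well defined by the following lemma.

**Lemma 2.** *No student–college pair occurs twice among the stays and links. Moreover, $p+j$ is constant over the swaps $(p,j)$ of which a given traveller is the mover.*

The proof of Proposition 1 rests on a conservation law. If no contract with $r_0$ blocks a matching, the links it uses extend to paths from $z$ to the end nodes. Every such path needs more than $Q$ units, so no link is used. Each round must then contain a point where the schedule stops being carried out, and the links across that point block.

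### 4.3 Tightness

**Proposition 2.** *A locked market with one non-empty resource of $Q$ units has direct-envy stable matchings $\mu_1,\dots,\mu_Q$, not necessarily distinct, whose sets of blocking contracts are pairwise disjoint. One of them has at most $|\mathcal S||\mathcal C|/Q$ blocking contracts.*

With one resource and $t=Q$, the market of Proposition 1 has $|\mathcal S|\le14dQ$ and $|\mathcal C|\le12dQ$. Each of its direct-envy stable matchings has at least $Qd^2$ blocking contracts. This gives a matching lower bound.

**Corollary 2.** *For every $Q\ge1$ there are arbitrarily large locked markets with one resource of $Q$ units in which every direct-envy stable matching has at least $|\mathcal S||\mathcal C|/(168Q)$ blocking contracts, while another matching has one.*

## 5 Forbidden Configurations

Direct-envy stability also tolerates dominated waste, and indirect envy by students who bring their own unit. We now treat all these blocking contracts together.

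**Definition 4.** Let $\mu$ be a matching of a market $M$, and let $\mathcal R'\subseteq\mathcal R$. Let $M^*$ have the same resources and contain the students and colleges of $M$, which we call **old**. A matching $\mu^*$ of $M^*$ contains an **$\mathcal R'$-copy** of $\mu$ if:

(i) old colleges keep their quotas, their access to resources and their priorities over old students;

(ii) $\mu^*_s=\mu_s$ for every old student $s$, and old colleges admit no new student;

(iii) the same resources are exhausted under $\mu$ and $\mu^*$;

(iv) each old student demands the same pairs with resources in $\mathcal R'$ under both matchings, and ranks them in the same order.

A contract with a resource in $\mathcal R'$ that blocks $\mu$ then blocks $\mu^*$ in the same way, and through the same students.

**Proposition 3.** *Let $\mu$ be a direct-envy stable matching of any market, and let $\mathcal R'\subseteq\mathcal R$ have pairwise disjoint regions. There is a market with the same resources that has exactly one direct-envy stable matching, and this matching contains an $\mathcal R'$-copy of $\mu$.*

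The disjointness condition always holds for $\mathcal R'=\{r\}$. Consider a type of blocking contract $(s,c,r)$ that is specified by the presence of students with given assignments, priorities and demands for $r$. The specification may also say which of the colleges and resources involved are full or exhausted.

If this type occurs in some direct-envy stable matching, Proposition 3 gives a market where it cannot be avoided. So forbidding it either changes nothing or destroys existence. For markets with disjoint regions we may take $\mathcal R'=\mathcal R$, and the same conclusion holds for entire configurations of blocking contracts.

A copy may have additional demanders, and need not preserve the number of idle units or the demands for $r_0$. Proposition 3 therefore does not address rules that depend on these features. Nor does it address refinements based on joint moves by several students.

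## 6 Conclusion

Under RRC, direct-envy stability can force a whole dormitory to stay empty although there are enough justified claims to fill it. This happens with a single resource, and tolerating one blocking contract with the empty resource can remove all the others. Among locked one-resource markets, the number of blocking contracts that direct-envy stability can force has worst-case order $|\mathcal S||\mathcal C|/Q$.

Two questions remain. First, our empty rooms can be used only by displacing someone. With one resource, can direct-envy stability also force many rooms to stay idle while many admitted students want them at their own colleges? Second, let $N=\max\{|\mathcal S|,|\mathcal C|,|\mathcal R_0|\}$. Corollary 2 with $Q=1$ forces $\Omega(N^2)$ blocking contracts. Can many overlapping resources force $\Omega(N^3)$?

## A Missing Proofs

The feasibility condition in direct envy holds automatically. So a matching is direct-envy-free exactly when, for each of its contracts $(s',c,r')$, no student $s\succ_c s'$ demands $(c,r')$ or $(c,r_0)$.

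### Proof of Lemma 1

(a) Let $\mu$ be direct-envy-free and let $(s,c,r)$ waste-block it. Moving $s$ creates no new demand. Hence any direct envy after the move is toward $s$, and comes from a student $s'\succ_c s$ who demands $(c,r)$ or $(c,r_0)$.

If such a student demands $(c,r_0)$, then $s$ was not at $c$ under $\mu$. So $c$ had a vacant seat, and $(s',c,r_0)$ already waste-blocked $\mu$.

It follows that $(s,c,r)$ is dominated if and only if some higher-ranked demander of $(c,r)$ cannot feasibly move there. A first demander's contract is thus never dominated. Conversely, if the first demander cannot move, all waste-blocking contracts for that pair are dominated.

(b) If $c$ has a vacant seat and $r$ is not exhausted, every demander of $(c,r)$ can move there. By (a), there is no demander. Envy with $r_0$ is direct. Waste with $r_0$ requires a vacant seat, because a student at $c$ never demands $(c,r_0)$.

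(c) The empty matching is direct-envy-free. Let $\mu$ be Pareto-undominated for students among direct-envy-free matchings. Suppose that the first demander $s$ of some $(c,r)$ can move there.

If nobody above $s$ demands $(c,r_0)$, the move preserves direct-envy-freeness. Otherwise $s$ is not at $c$, so $c$ has a vacant seat. Then moving the first demander of $(c,r_0)$ there preserves direct-envy-freeness. Both cases contradict the choice of $\mu$, so (a) applies. ∎

### Proof of Lemma 2

The rounds in which a given college takes part form an initial segment of $1,\dots,t$.

A traveller who leaves $y_j$ at swap $(p,j)$ can next move only at $(p+1,j-2)$, to $y_{j-2}$. A traveller who leaves $e_{j+2p}$ at $(p,j)$ can next move only at $(p+1,j)$, to $e_{j+2p+2}$. So her $y$-indices fall in steps of two and her $e$-indices rise in steps of two. She never revisits a college.

As mover of $(p,j)$ she receives links with colleges $y_{j-1}$, or with $z$ if $j\le2$. These indices differ from swap to swap and have the opposite parity to her own $y$-indices. The case $j\le2$ occurs at most once. An outsider has one link from each layer and no stays.

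Finally, the mover of $(p,j)$ can next be a mover only at $(p+2,j-2)$, which has the same sum. ∎

### Proof of Proposition 1

**Part (i).** Let $\mu$ be a matching that no contract with $r_0$ blocks. A link is *used* if $\mu$ assigns its student to its college. By Lemma 2, the used links correspond one-to-one to the assigned units.

For a stay $\omega=(s,c)$, define three indicators:

- $\chi(\omega)=1$ if $s$ is at $c$;
- $\alpha(\omega)=1$ if $\mu_s\succeq_s(c,r_0)$;
- $\beta(\omega)=1$ if $c$ admits a student $s'\succeq_c s$.

Its *slack* is
$$\sigma(\omega)=\alpha(\omega)+\beta(\omega)-\chi(\omega)-1.$$
If $\chi=1$, then $\alpha=\beta=1$. If $\chi=0$, then $\alpha+\beta\ge1$, as otherwise $(s,c,r_0)$ blocks. Thus $\sigma\in\{0,1\}$.

For the first stay at a college, $\beta=\chi$. For the last stay of a traveller, $\alpha=\chi$. In both cases $\sigma=0$. So a stay of slack one is begun by a swap and ended by a swap.

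Consider a swap $v$ in which the mover $k$ goes from $y$ to $e$ and student $w$ goes from $e$ to $y$. It ends the stays $\omega_1=(k,y)$ and $\omega_2=(w,e)$, and begins $\omega_3=(k,e)$ and $\omega_4=(w,y)$. Write $\alpha_i=\alpha(\omega_i)$, and similarly for $\beta,\chi,\sigma$.

Let $I(v)$ and $O(v)$ count the used links entering and leaving $v$. Reading off what lies between consecutive stays in the orders of $k$, $w$, $y$ and $e$, we get
$$
\begin{aligned}
\alpha_1-\chi_1-\alpha_3&=I(v), &\qquad \alpha_2-\chi_2-\alpha_4&=0,\\
\beta_4-\chi_4-\beta_1&=O(v), & \beta_3-\chi_3-\beta_2&=0.
\end{aligned}\tag{1}
$$
Adding the first two equations and subtracting the last two gives
$$I(v)+\sigma_3+\sigma_4=O(v)+\sigma_1+\sigma_2.\tag{2}$$

Form a directed graph on $z$ and the nodes. Its arcs are the used links and the stays of slack one. Each such stay is directed from the swap that ends it to the swap that begins it. By (2), every swap has equal in-degree and out-degree.

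Call $j+2p$ the *height* of node $(p,j)$. A link between nodes keeps the round and raises the height by one. A stay arc goes from $(p+1,j)$ or $(p+1,j-2)$ to $(p,j)$, so it lowers the round and does not raise the height. No arc enters $z$ or leaves an end node. The graph is therefore acyclic.

Suppose it has an arc, and extend that arc to a maximal directed path. By (2), the path starts at $z$ and finishes at an end node. Its first link reaches height at most $2t+2$, whereas end nodes have height $L+1=Q+2t+2$. So the path contains at least $Q+1$ used links, contradicting feasibility.

Hence no link is used and all slacks vanish. In particular, the market is locked.

**Part (ii).** Let $\mu$ be direct-envy stable. By Lemma 1(b), part (i) applies, so $I$, $O$ and $\sigma$ vanish. For every swap $v$, equations (1) give
$$\delta(v):=\alpha_3=\alpha_1-\chi_1=1-\beta_1=1-\beta_4+\chi_4=\alpha_4=\alpha_2-\chi_2.$$
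Informally, $\delta(v)=1$ means that the swap has been carried out. Set $\delta=0$ at end nodes.

If a stay $\omega$ is begun by $u$ and ended by $v$, then $\delta(v)=\alpha(\omega)-\chi(\omega)\le\delta(u)$. In every layer, whenever both swaps exist, we thus have
$$\delta(p+1,j-2)\le\delta(p,j).\tag{3}$$

If $\delta(v)=0$, the mover of $v$ demands all pairs given by links entering $v$. Indeed, she is either an unmatched outsider, or has $\alpha_3=0$ and uses no link. Since $z$ is vacant and no resource is exhausted, Lemma 1(b) gives $\delta(p,1)=\delta(p,2)=1$ in all layers.

Now take a link from a swap $u$ to a node $v$ with $\delta(u)=1$ and $\delta(v)=0$. Its student demands its college $y$ with every $r\in\mathcal R$, so $y$ is full by Lemma 1(b). At $u$ we have $\beta_1=0$ and $O(u)=0$. The student at $y$ therefore ranks below the students of all links leaving $u$. So the link blocks by idle-unit envy with every $r\in\mathcal R$.

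Let $j_p$ be the least $j$ such that $\delta(p,j)=0$ in at least $d$ layers. Then $3\le j_p\le L-2p+1$. As there are $2d-1$ layers, $\delta(p,j_p-1)=1$ in at least $d$ of them.

Let $S_p$ consist of the movers of $d$ nodes $(p,j_p)$ with $\delta=0$. Let $Y_p$ consist of the colleges $y_{j_p-1}$ in $d$ layers where $\delta(p,j_p-1)=1$. Every contract in $S_p\times Y_p\times\mathcal R$ blocks.

It remains to prove disjointness. For $p<t$ we have
$$j_{p+1}\le j_p-2.$$
This follows from (3) if $(p,j_p)$ is a swap. Otherwise it holds because $(p+1,j_p-2)$ is also an end node.

The sets $Y_p$ thus have distinct college indices. Also, $p+j_p$ strictly decreases with $p$, so by Lemma 2 no traveller belongs to two sets $S_p$. Each outsider is the mover of only one node.

**Part (iii).** Start from the initial seating, with all outsiders unmatched. In layer 1, for each $j=2t+1,\dots,L-1$, assign the mover of $(1,j)$ to $y_{j-1}$. There are $Q$ such students, and we distribute all $Q$ units among them. Leave the initial student $s^\circ$ of $y_{2t}$ in that layer unmatched.

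This is a feasible, individually rational matching. Every college other than $z$ is full, and every resource in $\mathcal R$ is exhausted.

A traveller who holds a unit has invariant $p+j\ge2t+2$. A traveller who lists $z$ has $p+j\le t+2$, and no outsider lists $z$. So nobody who lists $z$ holds a unit, and no contract at $z$ blocks. Elsewhere there is neither a vacant seat nor an idle unit, so no contract waste-blocks.

Every full college holds its top-ranked student, except $y_{2t},\dots,y_{L-2}$ in layer 1. Each of these holds its second-ranked student. Only its initial student could have envy there, and the only pair she lists at that college is her last choice. She demands it exactly when she is unmatched. Hence $(s^\circ,y_{2t},r_0)$ is the only blocking contract. ∎

### Proof of Proposition 2

Let $r$ be the resource. Let $\mathcal L$ be the set of stable matchings of the classical market that keeps only contracts with $r_0$. Order $\mathcal L$ by the students' preferences. We use three standard facts (Gale and Shapley, 1962; Roth and Sotomayor, 1990, Chapter 5):

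- Every classical college admissions market has a stable matching.
- Giving every student the better, or every student the worse, of her assignments in two stable matchings yields a stable matching. These are the join and the meet.
- Each college fills the same number of seats in all stable matchings.

Let $X$ be the set of listed contracts $(s,c,r)$ with $c\in C_r$, so $|X|\le|\mathcal S||\mathcal C|$. For $\mu\in\mathcal L$, call $x=(s,c,r)$ *open* if $c$ has a vacant seat or admits some $s'$ with $s\succeq_c s'$. Call it *settled* if $\mu_s\succ_s(c,r)$. The contracts that block $\mu$ are exactly those of $X$ that are open and not settled.

Both properties pass from $\mu$ to any $\mu'\ge\mu$ in $\mathcal L$. This is clear for settled contracts. For open contracts it is clear if $c$ has a vacancy or keeps the same students. Otherwise $c$ gains a student who prefers it to her assignment in $\mu$. By stability, she ranks below all students of $c$ in $\mu$, so the contract remains open.

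Also, a contract that is open in a join is open in one of the joined matchings. Indeed, vacancies are the same in all of them, and each student admitted by $c$ in the join is admitted by $c$ in one of them.

*Step 1: for every $F\subseteq X$ with $|F|\le Q$, some matching in $\mathcal L$ is blocked by no contract of $F$.*

Form a classical market in which admitting $s$ to $c$ means $(s,c,r)$ if this contract is in $F$, and $(s,c,r_0)$ otherwise. A stable matching of this market uses at most $Q$ units, so it is feasible. No contract of $F$ blocks it. Neither does a contract with $r_0$, since a listed $(c,r)$ is preferred to $(c,r_0)$. The original market is locked, so this matching uses no unit and belongs to $\mathcal L$.

*Step 2: construction of the matchings.*

Let $\mu_0$ be the least element of $\mathcal L$. If $x$ is settled in some element, let $\lambda_x$ be the meet of all such elements. It is the least element that settles $x$. For $0\le i<Q$, put
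$$\mu_{i+1}=\mu_i\vee\bigvee\{\lambda_x: x\text{ is open in }\mu_i\}.$$

We show by induction that $\mu_i$ is well defined and has the following property. For each $x$ open in $\mu_i$, there is $F_x\subseteq X$ with $|F_x|\le i$ such that $x$ is open in every element of $\mathcal L$ that no contract of $F_x$ blocks.

For $i=0$, take $F_x=\emptyset$. Suppose the property holds for some $i<Q$, and let $x$ be open in $\mu_i$. Every element that no contract of $F_x\cup\{x\}$ blocks must settle $x$. Such an element exists by Step 1. Hence $\lambda_x$ exists, and all these elements are at least $\lambda_x$.

A contract $x'$ that is open in $\mu_{i+1}$ is open in $\mu_i$ or in one of these $\lambda_x$. In the first case keep its set. In the second take $F_x\cup\{x\}$. This completes the induction.

*Step 3: verification.*

A contract that blocks $\mu_i$ is settled in every later matching of the sequence. So the sets of blocking contracts are pairwise disjoint subsets of $X$.

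Let $i\ge1$. The matching $\mu_i$ is direct-envy-free, since it belongs to $\mathcal L$ and nobody holds $r$. Contracts of $X$ at colleges with vacancies are open in $\mu_0$, so they are settled in $\mu_i$.

No student demands $r$ at her own college. Otherwise, giving her a unit would produce a matching that uses a unit and is blocked by no contract with $r_0$, contradicting Definition 3. Thus $\mu_i$ has no waste and is direct-envy stable. The bound follows by averaging over $\mu_1,\dots,\mu_Q$. ∎

### Proof of Proposition 3

Call $(c,r)$ a *target* if $r\in\mathcal R'$ and the pair is demanded under $\mu$. By disjointness, each college has at most one target. Let $K$ be the total number of seats in the old colleges.

**Construction.** For each $r\in\mathcal R'$ add:

- a college $a_r$ in the region of $r$, with enough seats for all who list it;
- a college $b_r$ with one seat and no access to non-empty resources;
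- $K$ *sentinels*, who list $(a_r,r)$ first and then all targets with resource $r$;
- if $r$ is not exhausted under $\mu$, a *keeper*, who lists $(b_r,r_0)$ and then $(a_r,r)$;
- for each target $(c,r)$, $q_c$ *guards*, who list only $(c,r)$.

The *owners* of $r\in\mathcal R'$ are its holders under $\mu$, its sentinels and its keeper, if any. The new quota of $r$ is its number of owners. Every other non-empty resource keeps its quota, and its owners are its holders under $\mu$.

An old student $s$ first lists the targets she demands under $\mu$, in their original order. If she is matched in $\mu$, she then lists $\mu_s$, followed by at most one further pair:

- $(a_r,r)$, if she holds a resource $r\in\mathcal R'$;
- $(b_r,r_0)$, if she holds no resource of $\mathcal R'$ and her college lies in $C_r$ for some $r\in\mathcal R'$.

Old colleges rank sentinels first and keep their order on old students. The guards of $(c,r)$ are placed immediately above the first demander of $(c,r)$ under $\mu$. College $a_r$ ranks sentinels last, and $b_r$ ranks the keeper last. Priorities are otherwise arbitrary.

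Since $\mu$ is direct-envy-free, we have the following fact.

(∗) For a target $(c,r)$, every student assigned to $(c,r)$ by $\mu$ outranks the guards of $(c,r)$ and its demanders under $\mu$.

Let $\nu$ be any direct-envy stable matching of the new market.

*Step 1: no old student $s$ is better off than in $\mu$.*

Otherwise she holds a target $(c,r)$ that she demanded under $\mu$. Its $q_c$ guards outrank her, so they must all be at $c$ too. This exceeds the quota.

*Step 2: no guard is matched.*

Suppose a guard $g$ holds $(c,r)$. Every sentinel of $r$ outranks $g$ and lists $(c,r)$, so each is matched and holds $r$. At most $K-1$ of them fit in the old colleges, so one is at $a_r$.

All other owners of $r$ outrank that sentinel at $a_r$, and therefore receive $(a_r,r)$ or better. By Step 1, all old owners hold $r$. As $g$ also holds a unit, feasibility requires that $r$ has a keeper and that she holds no unit. She is therefore at $b_r$.

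In particular, $r$ is not exhausted under $\mu$, so $c$ is full under $\mu$ by Lemma 1(b). Take any student $s$ assigned to $c$ by $\mu$.

- If $\mu_s=(c,r)$, she outranks $g$ by (∗). Direct-envy-freeness and Step 1 give $\nu_s=\mu_s$.
- Otherwise, by disjointness, she lists $(b_r,r_0)$ immediately after $\mu_s$. She outranks the keeper, who occupies the only seat of $b_r$. Again $\nu_s=\mu_s$.

So $c$ admits $q_c$ old students as well as $g$, a contradiction.

*Step 3: $\nu$ is determined.*

By Steps 1 and 2, each non-empty resource is held only by its owners. Its quota therefore never prevents an owner from taking a unit.

Only owners of $r$ list $a_r$, and it has seats for all of them. By Lemma 1(a), nobody demands $(a_r,r)$. So all sentinels of $r$ are at $a_r$, and every contract of $\nu$ at an old college belongs to $\mu$.

Suppose an old student $s$ has $\mu_s=(c,r)\ne\nu_s$, where $r\in\mathcal R_0$. Then she demands $(c,r)$, and $c$ has a vacant seat. Sentinels demand nothing. By (∗), the first demander of $(c,r)$ under $\nu$ is therefore assigned to $(c,r)$ by $\mu$. This also holds if $(c,r)$ is not a target, since only such students then list it.

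That first demander can feasibly move to $(c,r)$, contradicting Lemma 1(a). Hence all old students have their assignments from $\mu$. Each keeper is then at $b_r$ by Lemma 1(b).

This determines $\nu$, and $\nu$ exists by Lemma 1(c). A resource in $\mathcal R'$ is exhausted under $\nu$ exactly when it has no keeper, that is, when it is exhausted under $\mu$. The remaining conditions of Definition 4 hold by construction. ∎

## B Related Literature

The closest results are Propositions 2–4 of Garrido-Lucero et al. (2025). They show that direct-envy stability is incompatible with each of resource-efficiency, seat-efficiency and envy-freeness. Each example has a single unit of resource, and in the example for envy the envious student already holds it. They give no bound on idle units or on the number of blocking contracts.

Kamada and Kojima (2017) show that fairness and non-wastefulness conflict under regional caps. Aziz et al. (2024) introduce cutoff stability, on which direct-envy stability is based. Cho et al. (2024) study trade-offs between fairness, efficiency and strategy-proofness under hereditary constraints.

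Wakasugi et al. (2026) determine which bounds on received envy are compatible with requiring a given number of objections to each unfulfilled claim. Their impossibility result also limits strengthenings of cutoff stability. It concerns rules that require additional objectors, and so complements Proposition 3.

Our proofs borrow several classical ideas. The swaps are rotations of length two, and inserting a pair between consecutive entries to relate two rotations follows Irving and Leather (1986). Subramanian (1994) develops the view of stable matchings as networks. The quantity $\sigma$ is the slack of the usual linear stability inequality; see Roth, Rothblum and Vande Vate (1993). Proposition 2 adapts the packing of cuts by distance from a source (Robacker, 1956). Enlarging a market to force a given outcome, as in Proposition 3, is known as bracing; see Thomson (2011).
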